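\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\gaussmark}{\textsc{GaussMark}}
\newcommand{\marktune}{\textsc{MarkTune}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{\mathrm{D_{KL}}}
\newcommand{\pref}{p_{\mathrm{ref}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{MarkTune Without Strong Concavity:\\ Sharp Detection Power for Arbitrary Language Models}
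\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\marktune\ (Zhao, Wu and Block) watermarks an open-weight language model by fine-tuning it with the \gaussmark\ detection statistic as the reward. Its power guarantee assumes a linear-softmax model, an unnormalized reward, and a globally strongly concave log-likelihood. No model with finitely many responses satisfies the last condition. We remove all three assumptions and bound the error from both sides. For any model, any anchor distribution and the normalized reward, the Type-II error $\beta$ of the optimal reverse-KL policy satisfies
\[
\kappa-\tau-\Delta\;\le\;\sqrt{2\log(1/\beta)}\;\le\;\kappa-\tau+2\Delta+5\qquad(2\le\tau\le\kappa),
\]
where $1/\kappa$ is the regularization coefficient, $\tau$ is the detection threshold, and $\Delta$ is determined by the mean optimal value of the training objective. The coefficient of $\Delta$ on the left is optimal. For autoregressive models we bound $\Delta$ in terms of an effective rank $R$ of the token gradients at the reference weights. When $R\gg\log(1/\alpha)$ and the gradients have small drift under the anchor, \marktune\ is reliably detected at level $\alpha$ with KL distortion $(1+o(1))\log(1/\alpha)$, which is optimal among all watermarks and detectors. We also treat policies that have not converged. Finally, we show that the optimal cross-entropy-regularized policy has an error that decays only polynomially in the key dimension, and we determine the rate.
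\end{abstract}

\section{Introduction}\label{sec:intro}

Once the weights of a language model are public, its provider no longer controls decoding, so a watermark has to be carried by the weights. \gaussmark~\citep{gaussmark} adds a secret Gaussian vector to one block of parameters. Its detector correlates that vector with the gradient of the log-likelihood of the text. \marktune~\citep{marktune} keeps the detector and fine-tunes the model to raise the correlation, while a regularizer holds the model near an anchor distribution. In experiments this gives much stronger detection at comparable text quality.

The false positive rate of both schemes is known exactly, but their power is much less well understood. The main guarantee for \marktune\ \citep[Theorem~B.3]{marktune} concerns the exact maximizer of the reverse-KL objective in a linear-softmax model. It omits the normalization from the reward, and it requires every log-likelihood to be strongly concave on the whole parameter space. Its authors describe these as idealizations, and they point out that the theorem covers neither finitely many training steps nor their default cross-entropy regularizer. Strong concavity is the most serious restriction, because it fails whenever the vocabulary and the response length are bounded (Proposition~\ref{prop:concave}).

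This leaves a basic question. \emph{What determines the power of \marktune\ in a general language model, and how close does it come to the best possible trade-off between quality and detectability?}

\paragraph{Our contribution.} We answer this question at the population level. The main idea is to compare \marktune\ with a \emph{planted} experiment, in which the text is drawn first and the key is then shifted toward its gradient. We show that the KL divergence between the two experiments, which can be read off from the training objective, controls their R\'enyi divergence of every order. Gaussian tail bounds therefore pass from the planted experiment to the real one.
\begin{itemize}[leftmargin=1.0em]
\item \emph{Power in any model.} Theorem~\ref{thm:main} bounds the Type-II error for both the normalized and the unnormalized reward, without curvature or linearity assumptions. For the normalized reward the bound is two-sided.
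\item \emph{An explicit condition.} Theorem~\ref{thm:rank} shows that, for autoregressive models, an effective gradient rank of order $\log(1/\alpha)+\log(1/\beta)$ is enough. The condition involves gradients at a single parameter value, and its dependence on $\alpha$ is optimal up to a constant.
\item \emph{The frontier.} At large rank and small drift, Corollary~\ref{cor:frontier} gives the distortion and the error exponent of \marktune\ with exact leading constants. It also shows that no scheme achieves reliable detection with asymptotically less distortion.
\item \emph{Training and regularization.} Proposition~\ref{prop:steps} covers approximate maximizers and finitely many steps of exact mirror ascent. Theorem~\ref{thm:ce} gives the sharp, polynomial error rate under cross-entropy regularization.
\end{itemize}
Under the original hypotheses we also sharpen the original bound. In the Gaussian model this lowers the required key dimension by a factor of at least $4-o(1)$ (Proposition~\ref{prop:concave}).

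\subsection{Related Work}\label{sec:related}
The closest results are the power bounds for \gaussmark~\citep{gaussmark} and \marktune~\citep{marktune}. We know of no other power guarantee for the \marktune\ policy. Optimal couplings of key and text, with a freely designed detector, are studied in \citep{huang,he}. \citet{unified} derive token-level watermarks by maximizing a score under a divergence constraint, and \citep{calibrated,textseal,textgrain} relate the detectability of decoding-time watermarks to their KL or entropy cost. The data-processing argument in our converse is standard and is used in a similar way in \citep{textseal}. In our setting the scores are not drawn afresh at each token. One finite-dimensional key determines the scores of all responses, and their correlations are set by the model.

Mathematically, the \marktune\ policy is the Gibbs measure of a Gaussian process. \citet{chu} estimate the corresponding free energy and mean score up to universal constants, whereas we need tail probabilities with exact leading constants. Comparison with a planted model is a standard device in the study of disordered systems~\citep{planting}. Our main external tool is a convexity theorem of \citet{chen}. That theorem and the related inequality of Ehrhard have been used to compare R\'enyi divergences for strongly log-concave laws~\citep{fmp} and to compare moments of polymer partition functions and Gaussian multiplicative chaos~\citep{liuxie}. Lemma~\ref{lem:moments} is a comparison of the same kind, and we claim no novelty for it. The passage from R\'enyi bounds to probabilities of events is familiar from differential privacy~\citep{zcdp,rdp}. We also use the martingale inequality of \citet{delyon} and the interpolation proof of the Sudakov--Fernique inequality~\citep{chatterjee}.

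\section{Preliminaries}\label{sec:prelim}

We fix a prompt and drop it from the notation. Responses lie in a measurable space $\cY$. Let $\pref$ be the reference model, and let $g(y)=\nabla_{\theta_{\mathrm{wm}}}\log\pref(y)\in\mathbb{R}^d$ be its gradient in the watermarked block. As in \citep{marktune}, we assume throughout that $g(y)$ is finite and nonzero. It may be computed with or without the prompt. We write $\Phi$ for the standard normal CDF, $N$ for a standard normal variable, and
\[
\ell(x)=\sqrt{2\log(1/x)},\qquad x\in[0,1].
\]
The usual Gaussian tail bound reads $\ell(\Phi(-z))\ge z$ for $z\ge0$.

\paragraph{Hypothesis testing.} A test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever the text is independent of the key. Its Type-II error $\beta$ is the probability that it does not reject when the text comes from the watermarked policy. Both probabilities include the draw of the key. We take $\alpha\le1/2$ and put $\tau=\Phi^{-1}(1-\alpha)\ge0$.

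\paragraph{GaussMark.} The key is $\sigma\xi$, where $\xi\sim\rho=\cN(0,I_d)$. With $u(y)=g(y)/\|g(y)\|$, the detection statistic is
\[
\psi=\psi(y,\xi)=\ip{\xi}{u(y)} .
\]
It is standard normal when $y$ is independent of $\xi$, so the test that rejects on $\{\psi\ge\tau\}$ has level $\alpha$.

\paragraph{MarkTune.} Given an anchor distribution $q$ and $\lambda>0$, the population policy $\pi_\xi$ maximizes
\[
J_\xi(\pi)=\E_{y\sim\pi}[r_\xi(y)]-\lambda\KL(\pi\|q)
\]
over distributions on $\cY$. We consider rewards of the form $r_\xi(y)=\lambda a(y)\psi(y,\xi)$, with a \emph{strength} $a(y)>0$. There are two cases of interest.
\begin{itemize}[leftmargin=1.0em]
\item The \emph{normalized} reward $r_\xi=\psi$ is the one used to train \marktune. Here $a\equiv\kappa:=1/\lambda$.
\item The \emph{unnormalized} reward $r_\xi=\ip{\sigma\xi}{g}$ is the one analyzed in \citep{marktune}. Here $a=s\|g\|$ with $s:=\sigma/\lambda$.
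\end{itemize}
By the Gibbs variational principle,
\begin{equation}\label{eq:gibbs}
\frac{d\pi_\xi}{dq}=\frac{e^{a\psi}}{Z},\qquad Z=Z(\xi)=\E_q\,e^{a\psi},\qquad
J_\xi(\pi)=\lambda\log Z-\lambda\KL(\pi\|\pi_\xi).
\end{equation}
Let $P$ be the joint law of $\xi\sim\rho$ and $y\sim\pi_\xi$, so that $\beta=P(\psi<\tau)$.

\paragraph{The existing guarantee.} Suppose that $\pref$ and $q$ belong to a linear-softmax family whose log-likelihoods are $\eta$-strongly concave in $\theta_{\mathrm{wm}}\in\mathbb{R}^d$, and that the reward is unnormalized. Put $b=-\E_q\,g$ and $v=1+\eta s^2$. Theorem~B.3 of \citep{marktune} is the bound
\begin{equation}\label{eq:old}
\beta\;\le\;v^{-d/2}\,e^{s^2\|b\|^2/(2v)}\;\E_q\,e^{\tau s\|g\|},
\end{equation}
stated there as a condition on $d$.

\section{Detection Power of \marktune\ in General Models}\label{sec:main}

We first record how far strong concavity can be pushed and why it has to be replaced. Proofs for this section are in Appendix~\ref{app:proofs}.

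\begin{proposition}[The reach of strong concavity]\label{prop:concave}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Under the hypotheses of \eqref{eq:old},
\begin{equation}\label{eq:refined}
\beta\;\le\;v^{-d/2}\,\E_q\Big[e^{s^2\|g+b\|^2/(2v)}\,\Phi\Big(\sqrt v\,\tau-\frac{s\ip{g+b}{u}}{\sqrt v}\Big)\Big],
\end{equation}
and the right side is at most that of \eqref{eq:old}.
\item If $p_\theta=\cN(\theta,I_d)$ and $q=\pref$, then \eqref{eq:refined} is an equality with $\eta=1$. For fixed $s$ and a fixed target error in $(0,1)$, as $\alpha\to0$, dimension $(1+o(1))v\tau^2/s^2$ suffices, whereas \eqref{eq:old} requires at least $(4-o(1))v\tau^2/s^2$.
\item If $\cY$ is finite, no model has $\theta_{\mathrm{wm}}\mapsto\log p_\theta(y)$ strongly concave on $\mathbb{R}^d$ for every $y$.
\end{enumerate}
\end{proposition}

\paragraph{The planted experiment.} Assume that $\E Z=\E_q\,e^{a^2/2}$ is finite. This always holds for the normalized reward, and it holds for every reward when $\cY$ is finite. Define a second law $Q$ for $(\xi,y)$ by drawing $y$ with density proportional to $e^{a^2/2}$ relative to $q$, and then drawing $\xi\sim\cN(a(y)u(y),I_d)$. Under $Q$, the statistic $\psi$ given $y$ is exactly $\cN(a(y),1)$. Set
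\begin{equation}\label{eq:deficit}
f=\E\log Z=\lambda^{-1}\,\E\max_\pi J_\xi(\pi),\qquad \Delta=\sqrt{2(\log\E Z-f)} .
\end{equation}
We call $\Delta$ the \emph{deficit}. The main theorem says that passing from $Q$ to $P$ costs at most $\Delta$ standard deviations, however far into the tail one looks.

\begin{theorem}[Detection power in an arbitrary model]\label{thm:main}
Let $\pref$ and $q$ be arbitrary, and suppose that $\E Z<\infty$.
\begin{enumerate}[label=(\alph*)]
\item We have $\KL(P\|Q)=\Delta^2/2$, and the R\'enyi divergences satisfy $\mathrm{D}_r(P\|Q)\le r\Delta^2/2$ for all $r>1$. For every event $E$,
\begin{equation}\label{eq:transfer}
\ell(P(E))\;\ge\;\ell(Q(E))-\Delta .
\end{equation}
In particular, $\ell(\beta)\ge\ell\big(\E_Q\Phi(\tau-a(y))\big)-\Delta$.
\item If $a(y)\le\bar a$ for all $y$, then
\begin{equation}\label{eq:bounded}
\ell(\beta)\;\ge\;\bar a-\sqrt{\bar a^2-2f}-\tau\;\ge\;f/\bar a-\tau .
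\end{equation}
\item For the normalized reward, $\Delta^2=\kappa^2-2f$ and $|\beta-\Phi(\tau-\kappa)|\le\Delta/2$. Moreover,
\begin{equation}\label{eq:twosided}
\exp\Big\{-\tfrac12(\kappa-\tau+2\Delta+5)^2\Big\}\;\le\;\beta\;\le\;\exp\Big\{-\tfrac12(\kappa-\tau-\Delta)_+^2\Big\},
\end{equation}
where the upper bound always holds and the lower bound holds for $2\le\tau\le\kappa$.
\end{enumerate}
\end{theorem}

For the normalized reward, $f/\kappa$ is the mean optimal objective value $\bar J$. Part (b) then gives $\beta\le e^{-(\bar J-\tau)_+^2/2}$, so an objective value above the threshold already certifies a small error. Part (c) identifies the error exponent whenever $\Delta+1=o(\kappa-\tau)$. Section~\ref{sec:examples} shows that the coefficient of $\Delta$ in the upper bound cannot be lowered.

\begin{remark}[Edited text]
Let $y'$ be obtained from $y$ by a random edit that does not depend on the key. Adjoining $y'$ to both experiments leaves $dP/dQ$ unchanged, so \eqref{eq:transfer} still applies. For the normalized reward, $\psi(y',\xi)$ given $(y,y')$ is $\cN(\kappa\ip{u(y)}{u(y')},1)$ under $Q$. Hence the probability that the edit keeps $\ip{u(y)}{u(y')}\ge c$ and evades detection is at most $\exp\{-\frac12(c\kappa-\tau-\Delta)_+^2\}$.
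\end{remark}

\paragraph{Autoregressive models.} We now bound the deficit. Let $\cY=\mathcal{V}^T$ for a finite vocabulary $\mathcal{V}$. Then $g=\sum_{i\le T}g_i$, where $g_i=\nabla_{\theta_{\mathrm{wm}}}\log\pref(y_i\mid y_{<i})$. Write $\E_i=\E_q[\,\cdot\mid y_{<i}]$, and define
\[
m_i=g_i-\E_i\,g_i,\qquad \mu(y)=\sum_{i\le T}\E_i\,g_i,\qquad
S(y)=\frac13\sum_{i\le T}\big(m_im_i^\top+2\,\E_i\,m_im_i^\top\big).
\]
The drift $\mu$ vanishes when $q=\pref$ and plays the role of $b$ in \eqref{eq:old}. When $q=\pref$, the matrix $S$ is a weighted average of the empirical and conditional Fisher information along the response.

\begin{definition}\label{def:rank}
A set $A\subseteq\cY$ with $q(A)>0$ has \emph{effective rank $R>0$ and drift $\varepsilon\ge0$, at scale $G>0$}, if every $y\in A$ satisfies
\[
\|g(y)\|\ge G,\qquad \|S(y)\|_{\mathrm{op}}\le G^2/R,\qquad \|\mu(y)\|\le\varepsilon\|g(y)\| .
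\]
We put $c_A=\sqrt{\log(2/q(A)^3)}$.
\end{definition}

The definition asks that no single direction carry more than a fraction $1/R$ of the gradient energy. It places no lower bound on any eigenvalue, and the set $A$ may contain only a small share of the anchor's mass.

\begin{theorem}[Power from effective rank]\label{thm:rank}
Let $A$ be as in Definition~\ref{def:rank}, and define
\[
B(t)=\varepsilon^2t^2+\frac{(1+\varepsilon)^2t^4}{2R}+c_A^2 .
\]
If $a\ge t>0$ on $A$, then $2f\ge t^2-B(t)$. In particular, $\Delta^2\le B(\kappa)$ for the normalized reward.

Suppose further that $\varepsilon\le1/2$. Fix $\beta_0\in(0,1)$ and let $K=\tau+\ell(\beta_0)+c_A$. The level-$\alpha$ test has power at least $1-\beta_0$ in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item The reward is normalized, $R\ge288K^2$, and $\lambda\le1/(4K)$.
\item The reward is unnormalized, $\|g\|\le\Gamma G$ on $\cY$, $R\ge288\,\Gamma^2K^2$, and $\lambda=\sigma G/(4\Gamma K)$.
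\end{enumerate}
\end{theorem}

When $q(A)$ is bounded below, $K^2=O(\log(1/\alpha)+\log(1/\beta_0))$. In a linear-softmax model, case (b) concerns exactly the policy of \eqref{eq:old}, now on a finite response space.

\paragraph{The quality-detectability frontier.} A released model has one fixed key, so we measure distortion conditionally on the key:
\[
\cC=\E_\xi\,\KL(\pi_\xi\|q).
\]

\begin{corollary}[Optimal distortion]\label{cor:frontier}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For the normalized reward, $\frac12(\kappa-\Delta)^2\le\cC\le\frac12(\kappa^2+\Delta^2)$.
\item For any key distribution, any key-dependent policy and any level-$\alpha$ test with Type-II error $\beta$, we have $\cC\ge(1-\beta)\log(1/\alpha)-\log2$.
\item Consider the normalized reward along a sequence of models with $\alpha\to0$, $R/\log(1/\alpha)\to\infty$, $\varepsilon\to0$ and $\inf q(A)>0$. Some choice $\kappa=(1+o(1))\tau$ gives
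\[
\beta\to0,\qquad\cC=(1+o(1))\log(1/\alpha),
\]
which matches (b). For $\kappa=c\tau$ with $c>1$ fixed,
\[
\cC=(c^2+o(1))\log(1/\alpha),\qquad\log(1/\beta)=\big((c-1)^2+o(1)\big)\log(1/\alpha).
\]
\end{enumerate}
\end{corollary}

\paragraph{Policies that have not converged.} The upper bounds on $\beta$ carry over to approximate solutions. Part (a) below applies to any training procedure and any parametric class. Part (b) concerns exact mirror ascent on $J_\xi$, the idealized form of KL-proximal policy optimization (see, e.g., \citep{cen}).

\begin{proposition}[Inexact optimization]\label{prop:steps}
Let $\beta$ be the Type-II error of $\pi_\xi$.
\begin{enumerate}[label=(\alph*)]
\item If $\E[J_\xi(\pi_\xi)-J_\xi(\hat\pi_\xi)]\le\lambda\delta$, the policy $\hat\pi_\xi$ has Type-II error at most $(\sqrt\beta+\sqrt\delta)^2$.
\item Let $\pi^0_\xi$ have a positive density relative to $q$, and suppose that $K_0=\log\E\exp\KL(\pi_\xi\|\pi^0_\xi)$ is finite. Iterate
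\[
\pi^{j+1}_\xi\propto(\pi^j_\xi)^{1-\gamma_j}(q\,e^{a\psi})^{\gamma_j},
\]
with step sizes $\gamma_j\in[\gamma,1)$, $\gamma>0$, that may depend on the key. With $\omega=(1-\gamma)^k$, the Type-II error of $\pi^k_\xi$ is at most $\beta^{1-\omega}e^{\omega K_0}$.
\end{enumerate}
\end{proposition}

The initial policy may depend on the key, as the \gaussmark\ initialization of \marktune\ does. Its effect on the error exponent vanishes geometrically in $k$.

\paragraph{Cross-entropy regularization.} For responses of fixed length, cross-entropy on text from $q$ equals $\KL(q\|\pi)$ up to scaling and an additive constant. The analysis of this regularizer in \citep{marktune} is local, and it gives conclusions about power only under an additional location-shift assumption. We analyze the global maximizer.

\begin{theorem}[Power under cross-entropy]\label{thm:ce}
Let $\cY$ be finite and let $q$ have full support. Let $\pi^{\mathrm{ce}}_\xi$ maximize $\E_\pi\psi-\lambda\KL(q\|\pi)$ over all distributions on $\cY$, and put $W=\E\max_y\psi(y,\xi)\le\sqrt d$. Its Type-II error satisfies
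\[
\beta^{\mathrm{ce}}\ge\frac{(1-\alpha)^2\lambda}{\lambda+W},\qquad\text{and}\qquad
\beta^{\mathrm{ce}}\le\frac{\lambda}{W-\tau-x}+e^{-x^2/2}\quad\text{for }0<x<W-\tau .
\]
Hence $\beta^{\mathrm{ce}}=(1+o(1))\lambda/W$ when $\lambda$ is fixed, $\alpha\to0$ and $\tau=o(W)$. Furthermore,
\[
\E\,\KL(q\|\pi^{\mathrm{ce}}_\xi)\le\log(1+W/\lambda),\qquad \E\,\KL(\pi^{\mathrm{ce}}_\xi\|q)\ge\tfrac12(W-\lambda)_+^2 .
\]
If Definition~\ref{def:rank} holds with $\varepsilon\le1/2$, then $W\ge\sqrt{R/288}-c_A$.
\end{theorem}

Cross-entropy therefore gives power tending to one as the rank grows. At fixed $\lambda$, however, its error is at least of order $d^{-1/2}$, so exponential decay in $d$ as in \eqref{eq:old} is impossible for this policy. The divergence bounds also show that a policy with a small cross-entropy penalty can generate text that is very unlikely under the anchor.

\section{Examples and Sharpness}\label{sec:examples}

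\paragraph{The output layer of a transformer.} Take the watermarked block to be the untied output matrix of an arbitrary network, and let $q=\pref$. Let $h_i$ be the final hidden state at position $i$ and $p_i$ the next-token distribution. Then $g_i=\delta_i\otimes h_i$ with $\delta_i=e_{y_i}-p_i$, and $\mu=0$. Let $A$ consist of the responses for which the Gram matrix $(\ip{h_i}{h_j})_{i,j\le T}$ has its spectrum in $[c_1,c_2]\subset(0,\infty)$ and $\sum_i(1-p_i(y_i))^2\ge L$.

We have $\delta_i\delta_i^\top\preceq2I$ and $\E_i\,\delta_i\delta_i^\top=\mathrm{diag}(p_i)-p_ip_i^\top\preceq I/2$. Therefore, on $A$,
\[
S\preceq I\otimes\sum_ih_ih_i^\top\preceq c_2I,\qquad \|g\|^2\ge c_1\sum_i\|\delta_i\|^2\ge c_1L .
\]
If $q(A)>0$, Theorem~\ref{thm:rank} applies with $\varepsilon=0$ and $R=Lc_1/c_2$. The effective rank is thus a count of the uncertain tokens divided by the condition number of the Gram matrix.

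\paragraph{Independent bits.} Let $p_\theta(y)\propto e^{\ip{\theta}{y}}$ on $\{\pm1\}^T$, with $q=\pref=p_0$. Then $g=y$ and $S=I$, so $A=\cY$ has $R=T$ and $\varepsilon=0$. Since $\log\cosh x=x^2/2-x^4/12+O(x^6)$ uniformly on $\mathbb{R}$, the normalized reward has
\[
\Delta^2=\kappa^2-2T\,\E\log\cosh(\kappa N/\sqrt T)=\frac{\kappa^4}{2R}+O\Big(\frac{\kappa^6}{R^2}\Big).
\]
Taking $R^{1/4}\ll\kappa\ll R^{1/2}$ shows that the term $t^4/(2R)$ in Theorem~\ref{thm:rank} has the optimal constant. Moreover, any level-$\alpha$ test rejects each fixed response with probability at most $\alpha$. Every watermark on this space therefore has power at most $2^R\alpha$, so rank of order $\log(1/\alpha)$ is necessary in general.

\paragraph{A single uniform token.} Let $p_\theta$ be the softmax of $\theta\in\mathbb{R}^n$, with $q=\pref=p_0$. Up to centering and scaling, this is the random energy model~\citep{derrida}. Put $w_n=\sqrt{2\log n}$, so that $W=(1+o(1))w_n$, and take the normalized reward with $\kappa=2w_n$. Keeping only the largest term of $Z$ gives $f\ge\kappa W-\log n$, and hence $\Delta\le(1+o(1))w_n$.

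At $\tau=w_n+1$ the power is at most $n\Phi(-\tau)\to0$, while $\kappa-\tau-c\Delta\to\infty$ for every fixed $c\in[0,1)$. So the upper bound in \eqref{eq:twosided} becomes false if $\Delta$ is replaced by $c\Delta$. The Fisher matrix of this model has $n-1$ equal nonzero eigenvalues, yet reliable detection needs $\alpha\gtrsim1/n$. This explains why $S$ includes the realized gradients as well as their conditional covariances.

\section{Conclusion}\label{sec:conclusion}

The power of the reverse-KL \marktune\ policy is controlled, in any model, by the value of its training objective. For the normalized reward, the test behaves like a test for a Gaussian mean shift of size $1/\lambda$, up to an error measured by the deficit. In autoregressive models the deficit is small when the token gradients are spread over many directions and have little drift. \marktune\ then achieves reliable detection with asymptotically minimal KL distortion. The direction of the divergence matters, since cross-entropy regularization turns the Gaussian error bound into a polynomial one.

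\appendix

\section{Theorems and Proofs}\label{app:proofs}

\subsection{Moments of the partition function}

\begin{theorem}[{\citep[Theorem~1]{chen}}]\label{thm:chen}
Let $F:\mathbb{R}^d\to\mathbb{R}$ be convex with $\E e^{xF(\xi)}<\infty$ for all $x>0$, where $\xi\sim\cN(0,I_d)$. Define $\varphi(x)=x^{-1}\log\E e^{xF(\xi)}$ for $x\ne0$ and $\varphi(0)=\E F(\xi)$. Then $\varphi$ is convex on $\mathbb{R}$.
\end{theorem}

\begin{lemma}\label{lem:moments}
Let $a:\cY\to\mathbb{R}$ satisfy $\E Z<\infty$, and define $f$ and $\Delta$ by \eqref{eq:deficit}. For every $x>0$,
\begin{equation}\label{eq:negative}
\log\E Z^{-x}\le-xf+x^2\Delta^2/2 .
\end{equation}
If $a\equiv t$ is constant, then, with $y,y'$ drawn independently from $q$,
\begin{equation}\label{eq:second}
2f\ge t^2-\log\E\,e^{t^2\ip{u(y)}{u(y')}} .
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $a$ is bounded. Then $F=\log Z$ is convex and Lipschitz, so Theorem~\ref{thm:chen} applies, with $\varphi(0)=f$ and $\varphi(1)-\varphi(0)=\Delta^2/2$. Convexity at the points $-x<0<1$ gives $\varphi(-x)\ge f-x\Delta^2/2$. Multiplying by $-x$ gives \eqref{eq:negative}.

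For unbounded $a$, apply the same argument to $Z_n=\E_q[\mathbf 1\{|a|\le n\}e^{a\psi}]$ for large $n$. We have $\E Z^{-x}\le\E Z_n^{-x}$. Monotone convergence gives $\E Z_n\to\E Z$ and $\E\log Z_n\to f$, and the latter limit is finite by Jensen's inequality. This proves \eqref{eq:negative}.

If $a\equiv t$, then $\E Z=e^{t^2/2}$ and $\E Z^2=e^{t^2}\,\E e^{t^2\ip{u(y)}{u(y')}}$. The inequality $\varphi(0)\ge2\varphi(1)-\varphi(2)$ is then \eqref{eq:second}.
\end{proof}

We need two more elementary facts. For a constant strength $a\equiv t\in\mathbb{R}$, write $Z_t,f_t,\Delta_t,P_t,Q_t$ for the corresponding objects. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\frac{d}{dt}f_t=\E_{P_t}\psi=t\,\E\operatorname{tr}\operatorname{Cov}_{\pi_\xi}(u)\le t\qquad(t\ge0).
\end{equation}
Hence $\Delta_t^2=t^2-2f_t$, which is even in $t$ by the symmetry of $\xi$, is nondecreasing in $|t|$. Jensen's inequality gives $f_t\ge0$, so $\Delta_t\le|t|$.

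Second, the Donsker--Varadhan inequality with linear test functions shows that a law $\mathcal L$ on $\mathbb{R}$ with mean $m$ satisfies
\begin{equation}\label{eq:mean}
\KL(\mathcal L\,\|\,\cN(t,1))\ge(m-t)^2/2 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:concave}}
\begin{proof}
(a) We start as in \citep{marktune}. The policy $\pi_\xi$ is obtained from $q$ by adding $s\xi$ to the watermarked block, and the score of $q$ is $g+b$. By strong concavity,
\begin{equation}\label{eq:integrand}
\beta\le\E_{\rho\otimes q}\Big[e^{s\ip{\xi}{g+b}-\eta s^2\|\xi\|^2/2}\,\mathbf 1\{\ip{\xi}{u}<\tau\}\Big].
\end{equation}
For fixed $y$, the exponential times the density of $\rho$ equals $v^{-d/2}e^{s^2\|g+b\|^2/(2v)}$ times the density of $\cN(s(g+b)/v,I_d/v)$. Integrating over the half-space gives \eqref{eq:refined}. The bound \eqref{eq:old} arises from \eqref{eq:integrand} by replacing $\ip{\xi}{g}$ with $\tau\|g\|$ and dropping the indicator. Both changes can only increase the integrand.

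(b) Here the log-likelihood is quadratic, so \eqref{eq:integrand} is an equality. Under $P$ we have $g\sim\cN(0,vI_d)$ and $\xi\mid g\sim\cN(sg/v,I_d/v)$. Thus $\psi$ has the law of $(s\chi_d+N)/\sqrt v$, where $\chi_d$ is the norm of an independent standard Gaussian vector. Since $\chi_d=\sqrt d+O_P(1)$, dimension $(1+o(1))v\tau^2/s^2$ suffices.

By Jensen's inequality, the right side of \eqref{eq:old} is below one only if $\frac d2\log v\ge\tau s\,\E\chi_d$. This forces $d\to\infty$ and $d\ge(4-o(1))\tau^2s^2/(\log v)^2$. The claim follows from $\log v\le(v-1)/\sqrt v=s^2/\sqrt v$.

(c) A strongly concave function tends to $-\infty$ at infinity. The finitely many probabilities $p_\theta(y)$ would then all tend to zero, although their sum is one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Steps 1 and 2 prove (a), and they are valid for strengths of either sign. Step 3 proves (b), and Steps 4 and 5 prove (c).

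\smallskip
\noindent\textit{Step 1: divergences.}
Relative to $\rho\otimes q$, the laws $P$ and $Q$ have densities $e^{a\psi}/Z$ and $e^{a\psi}/\E Z$. So $dP/dQ=\E Z/Z$ depends on the key alone, and under $P$ the key has law $\rho$. It follows that $\KL(P\|Q)=\log\E Z-f=\Delta^2/2$. For $r>1$, \eqref{eq:negative} with $x=r-1$ gives
\begin{equation}\label{eq:renyi}
\log\E_Q\Big(\frac{dP}{dQ}\Big)^r=(r-1)\log\E Z+\log\E Z^{-(r-1)}\le r(r-1)\frac{\Delta^2}{2}.
\end{equation}
Dividing by $r-1$ gives the R\'enyi bound.

\smallskip
\noindent\textit{Step 2: events.}
Let $z=\ell(Q(E))$. If $\Delta=0$ then $P=Q$, and if $z\le\Delta$ or $Q(E)=0$ then \eqref{eq:transfer} is immediate. Otherwise, H\"older's inequality and \eqref{eq:renyi} give
\[
P(E)\le Q(E)^{1-1/r}e^{(r-1)\Delta^2/2}=\exp\Big\{-\frac{r-1}{2r}z^2+\frac{r-1}{2}\Delta^2\Big\}.
\]
At $r=z/\Delta$ the exponent equals $-(z-\Delta)^2/2$, which proves \eqref{eq:transfer}. Finally, $Q(\psi<\tau)=\E_Q\Phi(\tau-a(y))$.

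\smallskip
\noindent\textit{Step 3: bounded strength.}
Put $H=2\log\E Z\in[2f,\bar a^2]$ and $c=2\bar a\tau-\tau^2$. We may assume that $\bar a-\tau>\sqrt{\bar a^2-2f}$, which means that $\tau<\bar a$ and $c<2f$.

If $a\ge\tau$, then $e^{a^2/2}\Phi(\tau-a)\le e^{a\tau-\tau^2/2}\le e^{c/2}$. If $0<a<\tau$, then $e^{a^2/2}\Phi(\tau-a)\le e^{\tau^2/2}\le e^{c/2}$. Hence $Q(\psi<\tau)\le e^{(c-H)/2}$, and \eqref{eq:transfer} gives
\[
\ell(\beta)\ge\sqrt{H-c}-\sqrt{H-2f}=\frac{2f-c}{\sqrt{H-c}+\sqrt{H-2f}} .
\]
The right side decreases in $H$. Its value at $H=\bar a^2$ is $\bar a-\tau-\sqrt{\bar a^2-2f}$. The second inequality in \eqref{eq:bounded} follows from $\sqrt{\bar a^2-2f}\le\bar a-f/\bar a$.

\smallskip
\noindent\textit{Step 4: the normalized reward.}
Now $\E Z=e^{\kappa^2/2}$, and $\psi\sim\cN(\kappa,1)$ under $Q$. Pinsker's inequality and Step 1 give $|\beta-\Phi(\tau-\kappa)|\le\Delta/2$. The upper bound in \eqref{eq:twosided} is (b) with $\bar a=\kappa$.

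\smallskip
\noindent\textit{Step 5: the lower bound on $\beta$.}
We change measure to a weaker policy, for which a missed detection is typical. Let $t=\tau-\Delta-2$. Since $2\le\tau\le\kappa$ and $\Delta\le\kappa$, we have $|t|\le\kappa$, and so $\Delta_t\le\Delta$. Let $E$ be the event that
\[
|\psi-t|<\Delta+2,\qquad\log Z_t\ge f_t-2\Delta,\qquad Z_\kappa\le4e^{\kappa^2/2}.
\]
Under $P_t$, the first condition fails with probability at most $2e^{-2}$, by \eqref{eq:transfer} applied to each tail. The other two conditions concern only the key, which has law $\rho$. By \eqref{eq:negative}, the second fails with probability at most $\inf_{x>0}e^{-2x\Delta+x^2\Delta^2/2}=e^{-2}$ if $\Delta>0$. If $\Delta=0$, then $Z_t$ is almost surely constant and the second condition holds. The third fails with probability at most $1/4$, by Markov's inequality. Thus $P_t(E)\ge3/4-3e^{-2}>1/3$.

On $E$ we have $\psi<\tau$. Using $f_t\ge(t^2-\Delta^2)/2$, we also have on $E$
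\begin{align*}
\frac{dP_\kappa}{dP_t}=e^{(\kappa-t)\psi}\frac{Z_t}{Z_\kappa}
&\ge\frac14\exp\Big\{(\kappa-t)(t-\Delta-2)+\frac{t^2-\Delta^2}{2}-2\Delta-\frac{\kappa^2}{2}\Big\}\\
&=\frac{e^2}{4}\exp\Big\{-\frac12(\kappa-t+\Delta+2)^2\Big\}.
\end{align*}
Therefore $\beta\ge P_\kappa(E)\ge\frac{e^2}{12}\exp\{-\frac12(\kappa-\tau+2\Delta+4)^2\}$. Raising $4$ to $5$ lowers the exponential by a factor of at least $e^{9/2}$, which absorbs the prefactor.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}
\begin{proof}
Let $q_A=q(\cdot\mid A)$ and $M=\sum_im_i$, so that $g=M+\mu$. A prime denotes evaluation at a second response $y'$.

\smallskip
\noindent\textit{Step 1: reduction to constant strength.}
For $y,y'\in A$,
\begin{equation}\label{eq:increments}
\|au-a'u'\|^2=(a-a')^2+aa'\|u-u'\|^2\ge\|tu-tu'\|^2 .
\end{equation}
Let $\zeta$ be an independent copy of $\xi$. For $x\in[0,1]$, put $U_x=\sqrt x\,\ip{\xi}{au}+\sqrt{1-x}\,\ip{\zeta}{tu}$. Gaussian integration by parts gives, for $0<x<1$,
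\[
\frac{d}{dx}\E\log\E_{q_A}e^{U_x}=\frac14\,\E\big[\|au-a'u'\|^2-\|tu-tu'\|^2\big],
\]
where, given $(\xi,\zeta)$, the responses $y,y'$ are independent with law proportional to $e^{U_x}q_A$. The derivative is nonnegative by \eqref{eq:increments}. Since $Z\ge q(A)\,\E_{q_A}e^{a\psi}$, applying \eqref{eq:second} with anchor $q_A$ yields
\begin{equation}\label{eq:reduction}
2f\ge2\log q(A)+t^2-\log\E_{q_A\otimes q_A}e^{t^2\ip{u}{u'}} .
\end{equation}

\smallskip
\noindent\textit{Step 2: a martingale bound.}
We use the inequality $e^{x-x^2/6}\le1+x+x^2/3$ from \citep{delyon}. It holds on $\mathbb{R}$ because the logarithm of the right side minus that of the left vanishes at $0$ and has derivative $x^3/(9+9x+3x^2)$. For a fixed $w\in\mathbb{R}^d$, it gives
\[
\E_i\exp\big\{\ip{w}{m_i}-\tfrac16\ip{w}{m_i}^2\big\}\le\exp\big\{\tfrac13\E_i\ip{w}{m_i}^2\big\}.
\]
Iterating over $i$, we get $\E_q\exp\{\ip{w}{M}-\frac12w^\top Sw\}\le1$. Take $w=xz/G$ with $x\ge0$ and $\|z\|\le1$. Then $w^\top Sw\le x^2/R$ on $A$, and so
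\begin{equation}\label{eq:subgaussian}
\E_{q_A}\exp\Big\{\frac{x\ip{z}{M}_+}{G}\Big\}\le1+\frac{e^{x^2/(2R)}}{q(A)}\le\frac{2\,e^{x^2/(2R)}}{q(A)} .
\end{equation}

\smallskip
\noindent\textit{Step 3: the overlap of two responses.}
For $y,y'\in A$,
\[
\ip{u}{u'}=\frac{\ip{M}{u'}}{\|g\|}+\frac{\ip{\mu}{M'}}{\|g\|\|g'\|}+\frac{\ip{\mu}{\mu'}}{\|g\|\|g'\|}\le X_1+\varepsilon X_2+\varepsilon^2,
\]
where $X_1=\ip{u'}{M}_+/G$ and $X_2=\ip{\mu/(\varepsilon\|g\|)}{M'}_+/G$. We set $X_2=0$ if $\varepsilon=0$. The bound \eqref{eq:subgaussian} applies to $X_1$ conditionally on $y'$, and to $X_2$ conditionally on $y$. By convexity,
\[
e^{t^2(X_1+\varepsilon X_2)}\le\frac{e^{(1+\varepsilon)t^2X_1}+\varepsilon\,e^{(1+\varepsilon)t^2X_2}}{1+\varepsilon}.
\]
Hence
\[
\E_{q_A\otimes q_A}e^{t^2\ip{u}{u'}}\le\frac{2}{q(A)}\exp\Big\{\varepsilon^2t^2+\frac{(1+\varepsilon)^2t^4}{2R}\Big\}.
\]
Substituting into \eqref{eq:reduction} gives $2f\ge t^2-B(t)$.

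\smallskip
\noindent\textit{Step 4: the normalized reward.}
At $\kappa=4K$, the assumptions $\varepsilon\le1/2$ and $\sqrt{2R}\ge24K$ give
\begin{equation}\label{eq:deficitbound}
\Delta\le\frac\kappa2+\frac{3\kappa^2}{2\sqrt{2R}}+c_A\le3K+c_A .
\end{equation}
So $\kappa-\tau-\Delta\ge\ell(\beta_0)$, and \eqref{eq:twosided} gives $\beta\le\beta_0$. For each key, the derivative of $\pi_\xi(\psi\ge\tau)$ in $\kappa$ is $\operatorname{Cov}_{\pi_\xi}(\mathbf 1\{\psi\ge\tau\},\psi)\ge0$. The conclusion therefore holds for all $\kappa\ge4K$.

\smallskip
\noindent\textit{Step 5: the unnormalized reward.}
Let $t=sG=4\Gamma K$, and note that $\Gamma\ge1$. Then $a\ge t$ on $A$ and $a\le\Gamma t$ everywhere. Also $R\ge18t^2$ and $c_A\le t/4$, so $B(t)\le(\frac14+\frac1{16}+\frac1{16})t^2$ and $f\ge5t^2/16$. By \eqref{eq:bounded}, $\ell(\beta)\ge f/(\Gamma t)-\tau\ge\frac54K-\tau\ge\ell(\beta_0)$.
\end{proof}

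\subsection{Proof of Corollary~\ref{cor:frontier}}
\begin{proof}
(a) By \eqref{eq:gibbs}, $\cC=\kappa\,\E_P\psi-(\kappa^2-\Delta^2)/2$. We have $\E_P\psi\le\kappa$ by \eqref{eq:ibp}. Data processing, \eqref{eq:mean} and $\KL(P\|Q)=\Delta^2/2$ give
\begin{equation}\label{eq:meanlower}
\E_P\psi\ge\kappa-\Delta .
\end{equation}
Substituting these two bounds proves (a).

(b) The distortion $\cC$ is the KL divergence from the joint law of key and text to the product of the key law with $q$. The test rejects with probability $1-\beta$ under the first law and at most $\alpha$ under the second. Apply data processing, and bound the binary entropy by $\log2$.

(c) We have $\tau^2\sim2\log(1/\alpha)$, and $B(c\tau)=o(\tau^2)$ for each fixed $c$. Choose $\kappa=\tau+\sqrt{B(2\tau)}+\sqrt\tau$. Eventually $\kappa\le2\tau$, so $\Delta\le\sqrt{B(2\tau)}=o(\tau)$. Then \eqref{eq:twosided} gives $\beta\le e^{-\tau/2}$, and (a) gives $\cC\sim\tau^2/2$. For $\kappa=c\tau$ we again have $\Delta=o(\tau)$, and the claims follow from (a) and the two sides of \eqref{eq:twosided}.
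\end{proof}

\subsection{Proof of Proposition~\ref{prop:steps}}
\begin{proof}
(a) Let $\hat P$ be the joint law and $\hat\beta$ the Type-II error under $\hat\pi_\xi$. By \eqref{eq:gibbs}, $\KL(\hat P\|P)\le\delta$. The KL divergence dominates $\int(\sqrt{d\hat P}-\sqrt{dP})^2$, which is at least $(\hat\beta^{1/2}-\beta^{1/2})^2$ by data processing.

(b) Fix the key, and identify each policy with its density relative to $q$. By induction, $\pi^k_\xi=(\pi^0_\xi)^x\pi_\xi^{1-x}/C$, where $x=\prod_{j<k}(1-\gamma_j)\le\omega$. Jensen's inequality gives
\[
C=\E_{\pi_\xi}(\pi^0_\xi/\pi_\xi)^x\ge e^{-x\KL(\pi_\xi\|\pi^0_\xi)} .
\]
H\"older's inequality in $y$ then yields
\[
\pi^k_\xi(\psi<\tau)\le\pi_\xi(\psi<\tau)^{1-x}e^{x\KL(\pi_\xi\|\pi^0_\xi)}\le\pi_\xi(\psi<\tau)^{1-\omega}e^{\omega\KL(\pi_\xi\|\pi^0_\xi)} .
\]
Average over $\xi$ and apply H\"older's inequality once more.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ce}}
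\begin{proof}
Write $\psi_{\max}=\max_y\psi(y,\xi)$. Since $\psi_{\max}\le\|\xi\|$, we have $W\le\sqrt d$.

\smallskip
\noindent\textit{Step 1: the maximizer.}
The objective is strictly concave and tends to $-\infty$ at the boundary of the simplex. Its first-order condition gives the known formula (see, e.g., \citep{grill})
\[
\pi^{\mathrm{ce}}_\xi(y)=\frac{\lambda\,q(y)}{\nu-\psi(y,\xi)},\qquad\nu=\nu(\xi)>\psi_{\max}.
\]
Multiplying by $\nu-\psi$ and summing over $y$ shows that $\E_{\pi^{\mathrm{ce}}_\xi}\psi=\nu-\lambda$. Hence $\nu\le\psi_{\max}+\lambda$, and $W\le\E\nu\le W+\lambda$.

\smallskip
\noindent\textit{Step 2: the lower bound.}
Under $\rho\otimes q$ the statistic is standard normal. By the Cauchy--Schwarz inequality,
\[
(1-\alpha)^2\le\E_{\rho\otimes q}\Big[\frac{\mathbf 1\{\psi<\tau\}}{\nu-\psi}\Big]\;\E_{\rho\otimes q}[\nu-\psi]\le\frac{\beta^{\mathrm{ce}}}{\lambda}\,(W+\lambda).
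\]

\smallskip
\noindent\textit{Step 3: the upper bound.}
The function $\psi_{\max}$ is $1$-Lipschitz in $\xi$. By Gaussian concentration, $\psi_{\max}\ge W-x$ with probability at least $1-e^{-x^2/2}$. For such keys, $\nu-\psi\ge W-x-\tau$ on $\{\psi<\tau\}$, and so $\pi^{\mathrm{ce}}_\xi(\psi<\tau)\le\lambda/(W-\tau-x)$. Taking $x=\sqrt W$ gives the asymptotic statement.

\smallskip
\noindent\textit{Step 4: the remaining claims.}
By Jensen's inequality,
\[
\E\,\KL(q\|\pi^{\mathrm{ce}}_\xi)=\E_{\rho\otimes q}\log\frac{\nu-\psi}{\lambda}\le\log\Big(1+\frac W\lambda\Big).
\]
Under the watermarked law the mean of $\psi$ is $\E\nu-\lambda\ge W-\lambda$. Data processing and \eqref{eq:mean} with $t=0$ give the bound on $\E\,\KL(\pi^{\mathrm{ce}}_\xi\|q)$.

Finally, \eqref{eq:meanlower} shows that $W\ge\kappa-\Delta_\kappa$ for every $\kappa>0$. The first inequality in \eqref{eq:deficitbound} holds for all $\kappa$ when $\varepsilon\le1/2$. Applying it at $\kappa=\sqrt{2R}/6$ gives $W\ge\sqrt{2R}/24-c_A=\sqrt{R/288}-c_A$.
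\end{proof}

\section{Limitations and Future Directions}\label{app:limitations}

\paragraph{Theoretical scope.} Our results concern population objectives. A given network need not be able to represent the maximizer. Proposition~\ref{prop:steps}(a) converts a representation or optimization gap into an error bound, but we do not bound that gap for stochastic training of a transformer. The lower bound in Theorem~\ref{thm:ce} is for the unrestricted maximizer, and a small parametric class may behave differently. The optimality in Corollary~\ref{cor:frontier} is for the goal $\beta\to0$, and we do not claim it when $\log(1/\beta)$ is comparable to $\log(1/\alpha)$. We have not optimized the constant $288$ or the term $2\Delta+5$.

\paragraph{Empirical questions.} We have not measured $R$ or $\varepsilon$ on trained models. Both are determined by token gradients at the reference weights, so they could be estimated before any fine-tuning and used to choose the watermarked block.

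\end{document}
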